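# Limits of Scale-free Regulated State Synchronization in Presence of Input Saturation: Optimal Settling Time on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constants, how fast a smooth scale-free protocol can synchronize identical, at most weakly unstable linear agents with input saturation. The protocols considered are time-invariant, of finite order and the same at all agents. They are continuously differentiable near the synchronized equilibrium and keep it stable on every rooted directed graph. Errors are measured relative to the initial error. Let $k\ge1$ be the size of the largest Jordan block of the agent on the imaginary axis. On every graph and at every agent, the worst error after time $t$ is at least $t^{k-1}$ times the survival probability of a random walk killed at the roots, up to constants in amplitude and time and an exponentially small term. The scheduled low-gain protocols of Liu, Saberi, Stoorvogel and Nojavanzadeh attain this bound after a time proportional to the initial error. Hence, for small tolerances, no protocol in the class improves their settling time by more than a constant factor, which is independent of the graph and of the size of the initial error.

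## I. Introduction

A synchronization protocol for a multi-agent system (MAS) is called scale-free when it is designed from the agent model alone and works on all suitably connected graphs. For at most weakly unstable agents with input saturation, Liu, Saberi, Stoorvogel and Nojavanzadeh [1] obtained such protocols by combining an additional information exchange with low-gain feedback. Global linear designs for special classes of agents followed in [2] (continuous time) and [3] (discrete time). Serial consensus, see [4], is another design that is stable on all rooted graphs, and it uses several rounds of messages. The theorems of [1] assert convergence. They leave open how long it takes and whether another scale-free design could be much faster.

Several limitations of local feedback are known. Static high-order protocols lose stability in growing networks [5], and spatially invariant feedback on tori has limited coherence [6]. Convergence times of averaging algorithms on worst-case graphs are studied in [7]. The closest lower bound that we know is due to Olshevsky and Tsitsiklis [8]: smooth time-invariant averaging with one scalar state per node needs time of order $N^2$ on the line graph. We borrow their relative error criterion and their reduction by linearization. Random walks were used to evaluate particular first-order leader-follower protocols in [9] and [10], and stability on rings was related to signal velocities in [11].

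In this paper we prove a lower bound for each graph, each agent and each time (Theorem 1). It allows general agent dynamics, protocols of any finite order, and any fixed number of message rounds. We then prove a matching upper bound for the global protocols of [1], with saturation taken into account (Theorems 2 and 3). These protocols are therefore instance optimal, in the sense of [12], within the class described in Definition 1 (Theorem 4). We also determine the infinite networks on which this class can drive the relative error to zero.

Eigenvalues do not give these results. On a directed path, all eigenvalues of the expanded Laplacian equal one, while the settling time grows with the length of the path.

### Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\mathrm i$ for the imaginary unit, and $\mathbf 1$ for the all-ones vector. For a vector indexed by agents, $\|z\|_\infty=\sup_i\|z_i\|$. For a matrix indexed by agents, $\|\cdot\|_\infty$ is the induced norm.

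The letters $\gamma$ and $c$ denote large and small positive constants that may change from line to line. They depend only on the agent model and the protocol. We write $a\asymp b$ if $cb\le a\le\gamma b$.

A *graph* has nodes $1,\dots,N$, a weight $a_{ij}\ge0$ on the edge from $j$ to $i$, with $a_{ii}=0$, and a root set $\mathscr C$ from which all nodes can be reached. Let $\iota$ be the indicator vector of $\mathscr C$, $L$ the Laplacian, and $\bar L=L+\operatorname{diag}\{\iota_i\}=[\bar\ell_{ij}]$. An *infinite graph* has countably many nodes and satisfies $\sup_i\sum_ja_{ij}<\infty$. In that case states lie in $\ell^\infty$, where $\bar L$ is a bounded operator. Graphs are finite unless stated otherwise.

The matrix $e^{-t\bar L}$ is nonnegative with row sums at most one. Taking Laplace transforms gives
$$\|(\bar L-\lambda I)^{-1}\|_\infty\le 1/|\operatorname{Re}\lambda|\qquad(\operatorname{Re}\lambda<0).\tag{1}$$

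We also use the following consequence of the Schur form [13]. If all eigenvalues of $Q\in\mathbb C^{d\times d}$ have real part at most $\alpha$, then for $t\ge0$
$$\|e^{tQ}\|\le e^{\alpha t}\sum_{j<d}\frac{(2t\|Q\|)^j}{j!}\le(1+2\|Q\|)^de^{(\alpha+1)t}.\tag{2}$$

## II. Problem formulation

The agents and the exosystem are
$$\dot x_i=Ax_i+B\sigma(u_i),\quad y_i=Cx_i,\qquad \dot x_r=Ax_r,\quad y_r=Cx_r,\tag{3}$$
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and $\sigma$ clips each component to $[-1,1]$. Put $\tilde x_i=x_i-x_r$.

**Assumption 1.** $(A,B)$ is stabilizable and $(C,A)$ is detectable. The matrix $A$ has no eigenvalue with positive real part and at least one on the imaginary axis.

Let $k$ be the size of the largest Jordan block of $A$ on the imaginary axis. Each agent transmits a message $\xi_i$, and agent $i$ receives
$$\bar\zeta_i=\sum_j\bar\ell_{ij}C\tilde x_j,\qquad \check\zeta_i=\sum_ja_{ij}(\xi_i-\xi_j)+\iota_i\xi_i=\sum_j\bar\ell_{ij}\xi_j.\tag{4}$$
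Thus the exosystem acts as a neighbor whose message is zero. This is how $\iota_i$ enters all four protocols of [1]. We consider protocols
$$\dot x_{c,i}=f(x_{c,i},\bar\zeta_i,\check\zeta_i),\quad u_i=g(x_{c,i},\bar\zeta_i,\check\zeta_i),\quad \xi_i=h(x_{c,i},\bar\zeta_i,\check\zeta_i).\tag{5}$$
The $l$-th component of $h$ may use only the first $l-1$ components of $\check\zeta_i$. This permits several rounds of messages and excludes algebraic loops. Let $z_i=(\tilde x_i,x_{c,i})\in\mathbb R^d$.

**Definition 1.** Protocol (5) is *admissible* if

1. $f,g,h$ are locally Lipschitz, vanish at zero, and are continuously differentiable near zero;
2. the equilibrium $z=0$ is Lyapunov stable on every finite graph.

Admissibility does not require global convergence. Performance is measured by
$$E_i(t,R)=\sup\left\{\frac{\|\tilde x_i(t')\|}{\|z(0)\|_\infty}:\ t'\ge t,\ 0<\|z(0)\|_\infty\le R\right\},$$
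with value $\infty$ if one of these solutions has a finite escape time. The *overshoot* of agent $i$ is $E_i(0,R)$. The *settling time* is
$$T_s(R,\delta)=\inf\{t\ge0:\ \max_iE_i(t,R)\le\delta\}.$$

**Problem 1.** Find an admissible protocol whose settling time $T_s^*$ has the following property. For every admissible protocol there are $\gamma,\delta_0>0$ such that $T_s^*(R,\delta)\le\gamma T_s(R,\delta)$ for all graphs, all $R>0$ and all $\delta\in(0,\delta_0]$.

The factor is allowed to depend on the competitor, because the competitor may use larger gains.

The answer involves the random walk that jumps from $i$ to $j$ at rate $a_{ij}$ and is killed at rate $\iota_i$. Its survival probability from node $i$, and a weighted envelope of it, are
$$F_i(t)=(e^{-t\bar L}\mathbf 1)_i,\qquad \Gamma_i(t)=\sup_{\theta\ge t}\,(1+\theta)^{k-1}F_i(\theta).$$
Both functions are nonincreasing. Since the killing rate is at most one,
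$$e^{-t}\le F_i(t)\le\Gamma_i(t).\tag{6}$$

## III. Lower bound for scalable regulated state synchronization

**Theorem 1.** Let the MAS (3), (4) satisfy Assumption 1, and let (5) be admissible. Then there is a constant $\gamma$ such that, for every finite or infinite graph, every agent $i$, every $R>0$ and every $t\ge0$,
$$E_i(t,R)\ge\gamma^{-1}\Gamma_i(\gamma t)-e^{-t}.\tag{7}$$

The proof recovers the free motion $t^{k-1}$ of an agent from the closed-loop response on a late interval $[T,2T]$. Stability on directed rings ensures that this recovery costs only a constant factor, after averaging over the random walk for a time of order $T$.

### A. The linearized network

Saturation is inactive near $z=0$. After the messages are eliminated, the linearized closed loop has the system matrix $M(\bar L)=\sum_{j=0}^p\bar L^j\otimes M_j$. The matrix polynomial $M(\lambda)=\sum_j\lambda^jM_j$ does not depend on the graph. Moreover, $M_0$ is block upper triangular with leading block $A$.

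**Lemma 1.** If $\operatorname{Re}\lambda\ge0$, then $M(\lambda)$ has no eigenvalue with positive real part.

*Proof.* If $\lambda$ is an eigenvalue of some $\bar L$, the eigenvalues of $M(\lambda)$ are eigenvalues of $M(\bar L)$. The claim then follows from Lyapunov's indirect method. By continuity, it suffices to show that such $\lambda$ are dense in the right half plane.

Take a directed ring with $N$ nodes, weights $a>0$ and one root. With $\zeta=1-\lambda/a$, the characteristic equation of $\bar L$ is $\zeta^{N-1}(\zeta+1/a)=1$.

Fix $\zeta_0\ne-1/a$ on the unit circle, a small closed disc around it, and $(N-1)$-th roots of unity $\omega_N\to\zeta_0$. For large $N$ the map
$$\zeta\mapsto\omega_N\exp\big(-\log(\zeta+1/a)/(N-1)\big)$$
sends the disc into itself. It has a fixed point, which solves the characteristic equation. Hence the eigenvalues accumulate on the whole circle $|\lambda-a|=a$. These circles cover the open right half plane. ∎

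The next lemma makes our estimates independent of the size of the weights.

**Lemma 2.** There are an integer $q$ and $c_0\in(0,1/2]$ such that
$$\|e^{tM(\mu)}\|\le\gamma(1+|\mu|)^qe^{2t}\quad\text{on}\quad\Lambda=\{\mu:\operatorname{Re}\mu\ge-c_0(1+|\operatorname{Im}\mu|)^{-q}\}.$$
Let $S=(I+\bar L)^{-2q-2}$. If $G$ is entire and $|G(\mu)|\le(1+|\mu|)^q$ on $\Lambda$, then $\|G(\bar L)S\|_\infty\le\gamma$.

*Proof.* For $\operatorname{Re}\mu\ge0$, Lemma 1 and (2) give $\|e^{tM(\mu)}\|\le\gamma_0(1+|\mu|)^{pd}e^t$. Take $q=p(d+1)$. If $\mu=-x+\mathrm iy\in\Lambda$ with $x>0$, then
$$\gamma_0(1+|y|)^{pd}\,\|M(\mu)-M(\mathrm iy)\|\le\gamma x(1+|y|)^q\le1,$$
provided $c_0$ is small. Gronwall's inequality gives the first claim.

For the second claim, write $G(\bar L)S$ as a Cauchy integral over $\partial\Lambda$. Large arcs do not contribute, since $G(\mu)(1+\mu)^{-2q-2}$ tends to zero at infinity in $\Lambda$. By (1), the integrand has norm at most $\gamma(1+|\operatorname{Im}\mu|)^{-2}$. ∎

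### B. Recovery of the free motion

Let $\mathrm i\omega$ be an eigenvalue of $A$ with a Jordan block of size $k$. A Jordan basis and its dual provide $v_l,v_r\in\mathbb C^n$ with $v_l^Te^{(A-\mathrm i\omega I)t}v_r=t^{k-1}$. Define
$$X(t,\lambda)=e^{-\mathrm i\omega t}\begin{pmatrix}v_l^T&0\end{pmatrix}e^{tM(\lambda)}\begin{pmatrix}v_r\\0\end{pmatrix}.$$
This function is entire in $\lambda$, and $X(t,0)=t^{k-1}$.

**Lemma 3.** There are $\varrho\in(0,1/2]$, an integer $\nu$ and a constant $\gamma_1$ with the following property. For each $T\ge1$ there is a continuous function $\Psi(t,\lambda)$, analytic in $\lambda$ near the disc $|\lambda|\le\varrho$, such that on this disc
$$\int_T^{2T}\Psi(t,\lambda)X(t,\lambda)\,dt=T^{k-1},\tag{8}$$
$$|\Psi(t,\lambda)|\le\frac\gamma T(1+T|\lambda|)^\nu\exp\big(\gamma_1T(|\operatorname{Re}\lambda|+|\lambda|^2)\big).\tag{9}$$

*Proof.* For small $\lambda$, factor
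$$\det\big((s+\mathrm i\omega)I-M(\lambda)\big)=U(s,\lambda)W(s,\lambda),\qquad W(s,\lambda)=\prod_{j=1}^\ell(s-s_j(\lambda)),$$
where the $s_j$ are the roots that tend to zero with $\lambda$. Both factors are polynomials in $s$ with coefficients analytic in $\lambda$. We have $U(0,0)\ne0$ and $\ell\ge k$.

We first show that
$$|s_j(\lambda)|\le\gamma|\lambda|,\qquad|\operatorname{Re}s_j(\lambda)|\le\gamma(|\operatorname{Re}\lambda|+|\lambda|^2).\tag{10}$$
The argument is a standard one for stable polynomials, cf. [14]. By Puiseux's theorem, the roots are covered by finitely many parametrizations $\lambda=\mathrm i\eta^b$, $s=\sum_{j\ge1}\phi_j\eta^j$, valid for all small complex $\eta$. Put $a=\operatorname{Im}\phi_b$.

Suppose that $s-a\lambda$ has a nonzero leading term $\psi\eta^j$ with $j<2b$. Note that $\psi$ is real if $j=b$. On the rays $\arg\eta=\pi l/b$ the number $\lambda$ is imaginary, so Lemma 1 gives
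$$\operatorname{Re}(\psi e^{\mathrm i\pi lj/b})\le0,\qquad l=0,\dots,2b-1.$$
These $2b$ numbers sum to zero because $0<j<2b$. Hence they all vanish. From $l=0$ we see that $\psi$ is imaginary, and then $l=1$ gives $j=b$. So $\psi$ is both real and imaginary, a contradiction. Therefore $s=a\lambda+O(|\lambda|^2)$ with $a$ real, which proves (10).

Let $Y=U(\partial_t,\lambda)X$. By the Cayley–Hamilton theorem, $W(\partial_t,\lambda)Y=0$. The analytic function $\alpha(\lambda)=\partial_t^{k-1}Y(0,\lambda)$ satisfies $\alpha(0)=(k-1)!\,U(0,0)\ne0$. Choose $\varrho$ so that the factorization, (10) and $|\alpha|\ge c$ hold near the disc.

The vector $\mathbf Y=(Y,T\partial_tY,\dots,(T\partial_t)^{\ell-1}Y)^T$ satisfies $T\partial_t\mathbf Y=\Omega\mathbf Y$, where $\Omega$ is the companion matrix of $\prod_j(s-Ts_j)$. This matrix is analytic in $\lambda$, and $\|\Omega\|\le\gamma(1+T|\lambda|)^\ell$ by (10).

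Fix a smooth function $\varphi$ with support in $(1,2)$ and integral one. Since $\mathbf Y(0)=e^{-t\Omega/T}\mathbf Y(t)$, taking the $k$-th entry gives
$$T^{k-1}=\frac1{T\alpha(\lambda)}\int_T^{2T}\varphi(t/T)\,\big[e^{-t\Omega/T}\mathbf Y(t)\big]_k\,dt.$$
Each entry of $\mathbf Y$ is a combination of $(T\partial_t)^jX$, $j<d$, with analytic coefficients that are bounded uniformly in $T\ge1$. Integrating by parts until no derivative acts on $X$ defines $\Psi$ and gives (8).

Each operator $T\partial_t$ moved in this way costs a factor of at most $\gamma(1+\|\Omega\|)$. By (2) and (10), for $t\le2T$,
$$\|e^{-t\Omega/T}\|\le\gamma(1+\|\Omega\|)^\ell\exp\big(\gamma T(|\operatorname{Re}\lambda|+|\lambda|^2)\big).$$
This proves (9). ∎

*Proof of Theorem 1.* The derivative of the closed-loop flow at $z(0)=0$ is $e^{tM(\bar L)}$. Let $v$ be a bounded complex vector indexed by the agents. Use small multiples of the real and imaginary parts of $v\otimes(v_r,0)$ as initial conditions, and let their size tend to zero. This gives
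$$|(X(t,\bar L)v)_i|\le\gamma E_i(T,R)\|v\|_\infty\qquad(t\ge T).\tag{11}$$

*Step 1: a multiplier.* We offset the growth in (9) by a multiplier, as in the moment method [15]. Let $T\ge2/\varrho\ge4$, and let $\beta\ge1$ be a constant to be fixed below. Put
$$w(\lambda)=(1+\lambda)^{-\lceil\beta T\rceil}(1+T\lambda/2)^{-\nu-2}.$$
For $\operatorname{Re}\lambda\ge-1/T$ we have $|1+\lambda|^2\ge(1-2/T)(1+|\lambda|^2)$ and $|1+T\lambda/2|\ge(1+T|\lambda|)/8$. On this half plane, therefore,
$$|w(\lambda)|\le\gamma e^{4\beta}(1+T|\lambda|)^{-\nu-2}\exp\big(-\tfrac14\beta T\min\{|\lambda|^2,1\}\big).\tag{12}$$

The divided difference $D_t(\lambda,\mu)=(X(t,\mu)-X(t,\lambda))/(\mu-\lambda)$ is entire in both variables. For $t\le2T$, $|\lambda|\le\varrho$ and $\mu\in\Lambda$, it is bounded by $\gamma e^{\gamma_2T}(1+|\mu|)^q$ for a suitable $\gamma_2$. For $|\mu|\ge1$ this follows from Lemma 2 and the bound $|X(t,\cdot)|\le\gamma e^{\gamma t}$ on the unit disc. For $|\mu|\le1$ it follows from the latter bound and the maximum principle. Lemma 2 now gives
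$$\|D_t(\lambda,\bar L)S\|_\infty\le\gamma e^{\gamma_2T}.\tag{13}$$
Neither $\gamma_1$ nor $\gamma_2$ depends on $\beta$. Fix $\beta$ so that $\beta\varrho^2/4\ge\gamma_1+\gamma_2+2$.

*Step 2: the initial conditions.* Let $\mathcal I$ be the chord $\{\operatorname{Re}\lambda=-1/T,\ |\lambda|\le\varrho\}$, oriented upward. Define
$$\Phi_t=\frac1{2\pi\mathrm i}\int_{\mathcal I}\Psi(t,\lambda)w(\lambda)(\bar L-\lambda I)^{-1}S\,d\lambda.$$
On $\mathcal I$, (9) and (12) give $|\Psi w|\le\gamma T^{-1}(1+T|\lambda|)^{-2}$. The resolvent has norm at most $T$ by (1), and $\|S\|_\infty\le1$. Hence
$$\|\Phi_t\|_\infty\le\gamma/T.\tag{14}$$

*Step 3: the response.* We have $X(t,\bar L)(\bar L-\lambda I)^{-1}=X(t,\lambda)(\bar L-\lambda I)^{-1}+D_t(\lambda,\bar L)$. By (8),
$$\int_T^{2T}X(t,\bar L)\Phi_t\,dt=\frac{T^{k-1}}{2\pi\mathrm i}\int_{\mathcal I}w(\lambda)(\bar L-\lambda I)^{-1}S\,d\lambda+\frac1{2\pi\mathrm i}\int_T^{2T}\!\!\int_{\mathcal I}\Psi\,w\,D_t(\lambda,\bar L)S\,d\lambda\,dt.$$

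In the first term, extend $\mathcal I$ to the whole vertical line. By Cauchy's formula the result is $T^{k-1}w(\bar L)S$. By (1) and (12), the added part has norm at most $\gamma T^{k-1}e^{-2T}$.

The integrand of the second term is analytic in $\lambda$ on the part of the disc to the right of $\mathcal I$. We may thus replace $\mathcal I$ by the arc $\{|\lambda|=\varrho,\ \operatorname{Re}\lambda\ge-1/T\}$. By (9), (12), (13) and the choice of $\beta$, this term has norm at most $\gamma e^{-2T}$. Consequently,
$$\Big\|\int_T^{2T}X(t,\bar L)\Phi_t\,dt-T^{k-1}w(\bar L)S\Big\|_\infty\le\gamma e^{-T}.$$
Apply this to $\mathbf 1$, and use (11) with $v=\Phi_t\mathbf 1$ together with (14). We obtain
$$T^{k-1}(w(\bar L)S\mathbf 1)_i\le\gamma\big(E_i(T,R)+e^{-T}\big).\tag{15}$$

*Step 4: the random walk.* Let $\Theta$ be a sum of independent exponential random variables, $\lceil\beta T\rceil+2q+2$ of mean one and $\nu+2$ of mean $T/2$. Then $w(\bar L)S=\mathbb E\,e^{-\Theta\bar L}$, and $2\,\mathbb E\Theta\le\gamma_3T$ for a constant $\gamma_3\ge1$. By Markov's inequality,
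$$(w(\bar L)S\mathbf 1)_i=\mathbb EF_i(\Theta)\ge\tfrac12F_i(\gamma_3T).$$
Thus (15) yields
$$(1+\gamma_3T)^{k-1}F_i(\gamma_3T)\le\gamma\big(E_i(T,R)+e^{-T}\big).$$
After enlarging $\gamma$, this also holds for $0\le T\le2/\varrho$. The right side is nonincreasing in $T$, so the supremum over $T\ge t$ gives (7). ∎

**Remark 1.** The proof uses stability only on directed rings, and only initial conditions with $x_{c,i}(0)=0$. For a nonlinear protocol, the bound is witnessed by small initial errors. For a linear protocol that does not saturate from $\|z(0)\|_\infty\le R$, as in the semi-global designs of [1] with a fixed parameter, it is also witnessed by errors of size $R$. Time-varying protocols, and protocols that use $\iota_i$ other than through (4), are not covered.

## IV. Matching upper bound in presence of input saturation

Choose an invertible map $x\mapsto(\Pi x,\Pi_sx)$ that transforms $A$ into $\operatorname{diag}\{A_0,A_s\}$. Here $A_s$ is Hurwitz and $A_0\in\mathbb R^{n_0\times n_0}$ has imaginary spectrum. With $B_0=\Pi B$, the pair $(A_0,B_0)$ is controllable. For $\rho>0$ let
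$$P_\rho=W_\rho^{-1},\qquad W_\rho=\int_0^\infty e^{-\rho\theta}e^{-A_0\theta}B_0B_0^Te^{-A_0^T\theta}\,d\theta.$$
From $A_0W_\rho+W_\rho A_0^T+\rho W_\rho=B_0B_0^T$ and $\operatorname{tr}A_0=0$ we obtain the identities of [16]:
$$A_0^TP_\rho+P_\rho A_0-P_\rho B_0B_0^TP_\rho+\rho P_\rho=0,\qquad\operatorname{tr}B_0^TP_\rho B_0=n_0\rho.\tag{16}$$

For $x\in\mathbb R^{n_0}$ put $\|x\|_\rho^2=x^TP_\rho x$ and
$$\varepsilon(x)=\max\{\rho\in(0,1]:n_0\rho\|x\|_\rho^2\le1\},\quad\kappa(x)=-B_0^TP_{\varepsilon(x)}x,\quad V(x)=\|x\|^2_{\varepsilon(x)}.$$
This is the scheduled feedback of [1], of a type introduced in [17]. If $A$ has stable modes, we are taking $\Pi^TP_\rho\Pi$ as the solution of the Riccati equation in [1].

The matrix $P_\rho$ increases with $\rho$, and $\varepsilon$ is locally Lipschitz by the implicit function theorem. The definitions and (16) give
$$\varepsilon=\min\{1,1/(n_0V)\},\qquad\|B_0^TP_\rho^{1/2}\|^2\le n_0\rho,\qquad\|\kappa(x)\|\le1.\tag{17}$$
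In particular, this feedback never saturates. We need two further properties. Inequalities of the type (18) are known, see [18], and we include a proof.

**Lemma 4.** For $\rho\in(0,1]$ and $t\ge0$,
$$0\le\rho\,\partial_\rho P_\rho\le\gamma P_\rho,\tag{18}$$
$$\|x\|^2\le\gamma\rho^{1-2k}\|x\|_\rho^2,\qquad\|e^{A_0t}x\|_\rho^2\le\gamma\rho(1+\rho t)^{2k-2}\|x\|^2.\tag{19}$$

*Proof.* The matrix $\rho P_\rho^{-1/2}(\partial_\rho P_\rho)P_\rho^{-1/2}$ is positive semidefinite with trace $-\rho\,\partial_\rho\log\det W_\rho$. The function $\det W_\rho$ is rational, and is finite and positive on $(0,\infty)$. So the trace is bounded on $(0,1]$, which proves (18).

The first inequality in (19) follows from $\|W_\rho\|\le\gamma\rho^{1-2k}$. For the second, controllability gives
$$\int_\theta^{\theta+1}\|B_0^Te^{-A_0^Ts}y\|^2ds\ge c\|e^{-A_0^T\theta}y\|^2.$$
The semisimple part of $A_0$ generates a bounded group. Hence $\|e^{-A_0^T\theta}y\|\asymp\|Q(\theta)\|$ for all real $\theta$, where $Q$ is a vector polynomial of degree less than $k$. Multiplying the last display by $e^{-\rho\theta}$ and integrating, we get
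$$\rho\,y^TW_\rho y\ge c\int_0^\infty e^{-s}\|Q(s/\rho)\|^2ds.$$
By equivalence of norms, the integral dominates the squared coefficients of the polynomial $s\mapsto Q(s/\rho)$. Evaluating at $s=-\rho t$ gives
$$\|e^{A_0^Tt}y\|^2\le\gamma\rho(1+\rho t)^{2k-2}\,y^TW_\rho y.$$
This is the dual form of the second inequality in (19). ∎

**Lemma 5.** There are $\delta_1,c_1>0$ such that, along $\dot x=A_0x+B_0\kappa(x-e)$ with $e$ continuous,
$$\dot V\le-c_1\min\{V,1\}$$
at almost every time at which $\|e\|^2_{\varepsilon(x)}\le\delta_1^2V(x)$.

*Proof.* Let $\rho=\varepsilon(x)$, $\rho'=\varepsilon(x-e)$ and $\delta_1\le1/2$. If $\rho'>\rho$, then $n_0\rho V=1$, and so
$$1\ge n_0\rho'\|x-e\|_{\rho'}^2\ge(\rho'/\rho)(1-\delta_1)^2.$$
If $\rho'<\rho$, then
$$1=n_0\rho'\|x-e\|_{\rho'}^2\le(\rho'/\rho)(1+\delta_1)^2.$$
Hence $|\log(\rho'/\rho)|\le\gamma\delta_1$, and (18) yields $\|P_\rho^{-1/2}P_{\rho'}P_\rho^{-1/2}-I\|\le\gamma\delta_1$. By (17), the difference $\Delta=\kappa(x-e)-\kappa(x)$ satisfies $\|\Delta\|^2\le\gamma\delta_1^2\rho V$. For small $\delta_1$, (16) gives
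$$2x^TP_\rho\dot x=-\rho V-\|\kappa(x)\|^2-2\kappa(x)^T\Delta\le-\rho V+\|\Delta\|^2\le-\rho V/2.$$

Now $\dot V=2x^TP_\rho\dot x+\dot\rho\,x^T(\partial_\rho P_\rho)x$. Almost everywhere on $\{\rho=1\}$ we have $\dot\rho=0$, and on $\{\rho<1\}$ we have $\dot\rho/\rho=-\dot V/V$. By (18), in both cases $(1+\vartheta)\dot V=2x^TP_\rho\dot x$ with $0\le\vartheta\le\gamma$. Since $\rho V=\min\{V,1/n_0\}$, the claim follows. ∎

### A. Full-state coupling

For $C=I$, the global protocol of [1] is
$$\dot\chi_i=A\chi_i+Bu_i+\bar\zeta_i-\check\zeta_i,\qquad u_i=\kappa(\Pi\chi_i),\qquad\xi_i=\chi_i.\tag{20}$$

**Theorem 2.** Let the MAS (3), (4) satisfy Assumption 1 with $C=I$. Then (20) is admissible. Moreover, there is a constant $\gamma$ such that, for every finite or infinite graph and every agent $i$,
$$E_i(t,R)\le\gamma\,\Gamma_i(t/\gamma).\tag{21}$$
This holds for all $t\ge0$ if $R\le1$, and for all $t\ge\gamma R$ if $R>1$.

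*Proof of Theorem 2.* As observed in [1], the errors $e_i=\tilde x_i-\chi_i$ satisfy $\dot e=(I\otimes A-\bar L\otimes I)e$. Near the origin $\varepsilon=1$, so the closed loop is linear and block triangular. Its diagonal blocks $I\otimes A-\bar L\otimes I$, $A_0-B_0B_0^TP_1$ and $A_s$ are Hurwitz on finite graphs. This proves admissibility. Solutions exist for all time because the inputs are bounded.

Let $r=\|z(0)\|_\infty\in(0,R]$. Since $e(t)=(e^{-t\bar L}\otimes e^{At})e(0)$, we have
$$\Pi e_i(t)=e^{A_0t}\eta_i(t),\qquad\|\eta_i(t)\|\le\gamma\mu(t),\qquad\mu(t):=rF_i(c_2t),\tag{22}$$
with $c_2=1$. The rest of the proof uses only (22), with any constant $c_2>0$.

The vector $x=\Pi\tilde x_i$ satisfies $\dot x=A_0x+B_0\kappa(x-\Pi e_i)$. Put $\rho=\varepsilon(x)$ and $Z=\max\{V^{1/2},V^k\}$. By (17) and (19), $\|x\|\le\gamma Z$. At time zero $V\le\gamma\rho r^2$, so $V\le\gamma\min\{r^2,r\}$ and $Z(0)\le\gamma r(1+r)^{k-1}$.

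We claim that, for a sufficiently large constant $\gamma_4$, Lemma 5 applies whenever
$$Z(t)\ge\gamma_4(1+r+t)^{k-1}\mu(t).\tag{23}$$
Indeed, (19) and (22) give
$$\|\Pi e_i\|_\rho^2/V\le\gamma\mu^2\big(\rho+\rho^{2k-1}t^{2k-2}\big)/V.$$
If $V\le1$, then $V=Z^2$ and the right side is at most $\gamma\gamma_4^{-2}$. If $V>1$, then $\rho\le1/V$ and $Z=V^k$. Since $\mu\le r$, (23) then gives both $V^k\ge\gamma_4\mu^k$ and $V^k\ge\gamma_4\mu t^{k-1}$. The right side is therefore at most $\gamma(\gamma_4^{-2/k}+\gamma_4^{-2})$. This proves the claim.

Thus $Z$ cannot increase while (23) holds, and so
$$Z(t)\le\gamma r(1+r+t)^{k-1}\qquad(t\ge0).\tag{24}$$

Now let $t\ge\gamma_5(1+r)$. If $\gamma_5$ is large, (24) gives
$$V(t/2)\le Z(t/2)^{1/k}\le\gamma\gamma_5^{-1/k}t\le c_1t/4.$$
On $[t/2,t]$, the right side of (23) is at most $\bar Z=\gamma_4(2t)^{k-1}\mu(t/2)$. There are two cases.

- If $Z\le\bar Z$ at some time in this interval, then $Z(t)\le\bar Z$.
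- Otherwise Lemma 5 applies on the whole interval. Then $V\le1$ from time $3t/4$ on, and $Z(t)\le Z(t/2)e^{-c_1t/8}$.

By (6) and (24), in both cases
$$\|x(t)\|\le\gamma r\,\Gamma_i(ct)\qquad(t\ge\gamma_5(1+r)).\tag{25}$$

Since $\|u_i\|\le\gamma(\|x\|+\|\Pi e_i\|)$, the input also obeys bounds of the form (24) and (25). The vector $\Pi_s\tilde x_i$ is the state of an exponentially stable linear system driven by $u_i$. Splitting its convolution integral at $t/2$ and using (6), we find
$$\|\tilde x_i(t)\|\le\gamma r\,\Gamma_i(ct)\qquad(t\ge2\gamma_5(1+r)),$$
as well as $\|\tilde x_i(t)\|\le\gamma r(1+r+t)^{k-1}$ for all $t$. The first bound proves (21) for $R>1$. For $R\le1$, the second bound and (6) cover the remaining times $t\le4\gamma_5$. ∎

### B. Partial-state coupling

Choose $K$ such that $A-KC$ is Hurwitz. Let $\xi_i=(\chi_i,u_i)$, and split $\check\zeta_i=(\check\zeta_{i1},\check\zeta_{i2})$ accordingly. The global protocol of [1] is
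$$\begin{aligned}\dot{\hat x}_i&=A\hat x_i+B\check\zeta_{i2}+K(\bar\zeta_i-C\hat x_i),\\ \dot\chi_i&=A\chi_i+Bu_i+\hat x_i-\check\zeta_{i1},\qquad u_i=\kappa(\Pi\chi_i).\end{aligned}\tag{26}$$

**Theorem 3.** Let the MAS (3), (4) satisfy Assumption 1. Then (26) is admissible and satisfies (21) for the same graphs, agents and times as in Theorem 2.

*Proof of Theorem 3.* Following [1], put $e=\tilde x-\chi$ and $\bar e=(\bar L\otimes I)\tilde x-\hat x$. Then
$$\dot{\bar e}=(I\otimes(A-KC))\bar e,\qquad\dot e=(I\otimes A-\bar L\otimes I)e+\bar e.$$
Admissibility follows as before, and it remains to prove (22). The vector $\bar e(0)$ grows with the weights, so we eliminate it.

The matrix $G(t)=e^{-A_0t}\Pi e^{(A-KC)t}$ and its derivative decay exponentially. Let $\eta_i=e^{-A_0t}\Pi e_i$ and $\tilde\eta_i=\eta_i-G(t)\tilde x_i(0)$. Then
$$\dot{\tilde\eta}=-(\bar L\otimes I)\tilde\eta-(I\otimes G(t))\hat x(0)-(I\otimes\dot G(t))\tilde x(0).$$
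Hence
$$\|\eta_i(t)\|\le\gamma r\Big(e^{-ct}+F_i(t)+\int_0^tF_i(t-s)e^{-cs}ds\Big)\le\gamma r\big(F_i(t/2)+e^{-ct/2}\big).$$
By (6), this is (22) with a smaller $c_2$. ∎

## V. Optimal settling time and overshoot

Let $F=\max_iF_i$ and $\Gamma=\max_i\Gamma_i$. Define
$$T_{\mathcal G}(\delta)=\inf\{t\ge0:\Gamma(t)\le\delta\}.$$
This number depends on the agent model only through $k$.

**Theorem 4.** Let the MAS (3), (4) satisfy Assumption 1. For every admissible protocol there are $c,\delta_0>0$ such that, on every graph and for all $R>0$ and $\delta\in(0,\delta_0]$,
$$T_s(R,\delta)\ge c\,\big(R+T_{\mathcal G}(\delta)\big),\qquad E_i(0,R)\ge c\,\Gamma_i(0)\ \text{ for all }i.$$
On every graph and for all $R>0$ and $\delta\in(0,1/2]$, protocol (26), and protocol (20) if $C=I$, satisfy
$$T_s(R,\delta)\le\gamma\,\big(R+T_{\mathcal G}(\delta)\big),\qquad E_i(0,1)\le\gamma\,\Gamma_i(0)\ \text{ for all }i.$$
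In particular, these protocols solve Problem 1.

*Proof of Theorem 4.* The overshoot bounds are (7) and (21) at $t=0$, combined with $E_i(0,R)\ge1$.

Both $F(\theta)=\|e^{-\theta\bar L}\|_\infty$ and $(1+\theta)^{k-1}$ are submultiplicative. Hence
$$\Gamma(jt)\le\Gamma(t)^j\qquad(j=1,2,\dots).\tag{27}$$
For $\delta\le1/2$ and $j=1+\lceil\log_2\gamma\rceil$, this gives $T_{\mathcal G}(\delta/\gamma)\le jT_{\mathcal G}(\delta)$. The upper bound on $T_s$ now follows from (21).

For the lower bound, take any admissible protocol and $\delta\le1/2$. We prove three estimates.

*(a) $T_s\ge cR$.* Let $v^TA=\mathrm i\omega v^T$ with $\|v\|=1$. There is a real $\tilde x_1(0)$ of norm $R$ with $|v^T\tilde x_1(0)|\ge R/\sqrt2$. Set all other initial errors and protocol states to zero. Because of the saturation,
$$\|\tilde x_1(t)\|\ge R/\sqrt2-\sqrt m\,\|B\|\,t.$$
This exceeds $R/2$ for $t<cR$.

*(b) $T_s\ge c\log(1/\delta)$ for small $\delta$.* The row sums of $\bar L$ lie in $[0,1]$. By the Perron–Frobenius theorem, $\bar L$ has an eigenvalue $\lambda_1\in[0,1]$. Let $X_1(t)$ be the $(1,1)$ entry of $e^{tM(\lambda_1)}$. Linearizing along the corresponding eigenvector gives
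$$\max_iE_i(t,R)\ge\sup_{t'\ge t}|X_1(t')|.$$
The function $X_1$ solves a monic linear differential equation of order $d$ whose coefficients lie in a fixed compact set, and $X_1(0)=1$. So the vector $(X_1,\dot X_1,\dots,X_1^{(d-1)})(t)$ has norm at least $e^{-\gamma t}$. By compactness, that norm is at most $\gamma\sup_{[t,t+1]}|X_1|$. Hence $\max_iE_i(t,R)\ge ce^{-\gamma t}$, which proves (b).

*(c) $T_s\ge cT_{\mathcal G}(\delta)$ for small $\delta$.* We may assume that $T_s$ is finite. Put $t=T_s+\log(1/\delta)$, and let $\gamma$ be the constant in (7). Then $\Gamma(\gamma t)\le2\gamma\delta$. If $\delta\le(2\gamma)^{-2}$, (27) gives $\Gamma(2\gamma t)\le\delta$. So $T_{\mathcal G}(\delta)\le2\gamma(T_s+\log(1/\delta))$, and (b) completes the proof. ∎

Theorems 1–3 also give the following criterion directly.

**Corollary 1.** Let Assumption 1 hold, let $i$ be a node of an infinite graph, and let $R>0$. Some admissible protocol achieves $E_i(t,R)\to0$ if and only if $t^{k-1}F_i(t)\to0$. In that case (26) achieves it for every $R$.

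## VI. Examples

We evaluate the bounds on three kinds of network with unit weights. Throughout, $\delta\le1/2$.

On a finite graph, let $H=\max_i(\bar L^{-1}\mathbf 1)_i\ge1$ be the largest mean lifetime of the walk. Markov's inequality and submultiplicativity give $F(\theta)\le2\cdot2^{-\theta/(2H)}$. Also, $F(\theta)\le1/2$ implies $H\le2\theta$. Therefore
$$H/2\le T_{\mathcal G}(\delta)\le\gamma H\log(H^{k-1}/\delta).\tag{28}$$
For fixed $\delta$, the first two cases attain the two ends of (28).

**Case 1: the directed path, rooted at its first node.** The lifetime from node $i$ is a sum of $i$ unit exponential variables. Thus $H=N$ and $e^{-\theta}\le F(\theta)\le2^Ne^{-\theta/2}$. For small $\delta$, the optimal settling time is of order
$$R+N+\log(1/\delta).$$

**Case 2: the undirected path, rooted at its first node.** The mean lifetime from node $i$ is $i(2N+1-i)/2$. The matrix $\bar L$ has the eigenvalue $\lambda_1=4\sin^2\frac\pi{4N+2}$, with eigenvector entries $\sin\frac{\pi i}{2N+1}$. Using $F_i(\theta)\le F_i(\theta/2)F(\theta/2)$ and Markov's inequality, we find
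$$\sin\Big(\frac{\pi i}{2N+1}\Big)e^{-\lambda_1\theta}\le F_i(\theta)\le\gamma\,\frac{iN}\theta\,e^{-c\theta/N^2}.$$
Together with (28) and $F(\theta)\ge e^{-\lambda_1\theta}$, this shows that for small $\delta$ the optimal settling time is of order
$$R+N^2\log(N^{k-1}/\delta).$$
For $k\ge2$ it also gives $\Gamma_i(0)\asymp iN^{2k-3}$. For the triple integrators simulated in [1], every admissible protocol therefore has an overshoot of at least $cN^3$ at the root agent itself.

**Case 3: infinite connected undirected graphs with finitely many roots.** For $k=1$, the condition of Corollary 1 is recurrence of the walk without killing. By Pólya's theorem it holds on $\mathbb Z$ and $\mathbb Z^2$ and fails on $\mathbb Z^3$.

For $k\ge2$, every admissible protocol has infinite overshoot at some root. To see this, let $s\in(0,1]$ and $v=(sI+\bar L)^{-1}\iota$. Since $\mathbf 1-v=s(sI+\bar L)^{-1}\mathbf 1$, we have $0\le v\le1$. By symmetry of $\bar L$,
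$$J:=\sum_jv_j=\int_0^\infty e^{-s\theta}\sum_{i\in\mathscr C}F_i(\theta)\,d\theta=\frac1s\sum_{i\in\mathscr C}(1-v_i).$$
From $v^T(sI+\bar L)v=\iota^Tv$ we obtain
$$\sum_{\text{edges }\{j,l\}}(v_j-v_l)^2\le\sum_{i\in\mathscr C}v_i(1-v_i)\le sJ.$$

Suppose that $J\le s^{-1/2}/16$. Take a simple path with $\lfloor s^{-1/2}\rfloor$ edges that starts at a root. By the Cauchy–Schwarz inequality, $v_j\ge1-\frac1{16}-\frac14$ at all of its nodes. Then $J>s^{-1/2}/2$, a contradiction.

So $J>s^{-1/2}/16$ for all $s\in(0,1]$. If $\theta F_i(\theta)$ were bounded at every root, $J$ would be $O(\log(1/s))$ as $s\to0$. Hence $\Gamma_i\equiv\infty$ at some root, and Theorem 1 gives the claim.

Finally, we show that both conditions in Definition 1 matter.

**Remark 2.** Stability on undirected graphs is not enough. For double integrators $\tilde x_i=(p_i,\dot p_i)$ with $C=I$, the protocol $u=-\bar L(p+\dot p)$ is locally stable on all undirected graphs. In Case 2, take $R$ so small that no input saturates. The energy $\|\dot p\|^2+p^T\bar Lp$ does not increase and is initially at most $4N\|z(0)\|_\infty^2$. Since $p_i^2\le i\,p^T\bar Lp$, we get $E_i(0,R)\le2\sqrt{iN}$. Every admissible protocol has $E_i(0,R)\ge c\,iN$ on the same graph.

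**Remark 3.** Continuity is not enough. For single integrators, consider the familiar finite-time protocol $u_i=-\operatorname{sgn}(\bar\zeta_i)|\bar\zeta_i|^{1/2}$. It is stable on every graph, because $\max_i|\tilde x_i|$ cannot increase. Take two agents with $\mathscr C=\{1\}$ and a single edge of weight $a_{21}=a\le1$. Direct integration gives $T_s(1,\delta)\le2+2/\sqrt a$, whereas $T_{\mathcal G}(\delta)\ge a^{-1}\log(1/\delta)$.
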